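# The minimal penalty and the slope heuristics for Gaussian mixtures in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the number of components by penalized maximum likelihood, for mixtures of spherical Gaussian densities on $\mathbb R^d$ with means in a ball of fixed radius $R$. The true density is a fixed finite mixture with means inside the ball, the numbers of components are fixed, and $\ln n\ll d\ll n$. We prove that the true and empirical excess risks are equivalent on every model containing the truth, although the overfitted models are singular. In the limit of many components, both grow with slope $\Lambda/(2n)$ per parameter, where $\Lambda$ is explicit and is the squared ground state energy of a spherical spin glass. When one true mean is at the centre of the ball, we find their exact equivalent for every number of components at least equal to the true one.

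The constant $\Lambda$ always exceeds $2$. Hence AIC lies below the minimal penalty and overfits with probability tending to one. The penalty calibrated by the slope heuristics selects the oracle with probability tending to one, provided that the largest model is large enough and that some true mean has norm at most $R/\sqrt2$.

**Keywords:** Maximum likelihood, Gaussian mixtures, AIC, minimal penalty, slope heuristics, Wilks phenomenon, spherical spin glasses.

## 1 Introduction

The slope heuristics of Birgé and Massart [5], in the general form given by Arlot and Massart [3], consists of two assertions. There is a minimal penalty, which can be read from the data and below which the largest models are selected. And the penalty that estimates the risk without bias is twice the minimal one, because the true and empirical excess risks on a model are equivalent.

Saumard [21] proved both assertions for maximum likelihood estimation on histograms, where the minimal penalty is half of Akaike's penalty [1]. He conjectured extensions to affine and exponential models, and expected the data-driven penalty to improve on AIC for small samples; see [22] for another finite-sample correction. In regular, well-specified models, however, the Wilks phenomenon determines the slope, so calibration can only recover AIC at first order. This leaves a basic question: can the factor two survive when the Wilks phenomenon fails, so that calibration succeeds where AIC does not?

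Finite mixtures are the natural place to ask. They are among the main applications of the method [4], and its justification for model-based clustering is one of the open problems in Arlot's survey [2, Section 8.3.2]. Maugis and Michel [20] obtained oracle inequalities for Gaussian mixtures, with penalties known up to constants. In fixed dimension, the likelihood ratio converges to the supremum of a squared Gaussian process [10, 19], and Watanabe [26] showed that training and generalization errors of the maximum likelihood estimator are asymptotically symmetric in singular models. These results give no value for the slope and do not let the dimension grow. In high dimension, Doss, Wu, Yang and Zhou [11] showed that the minimax squared Hellinger risk is of order $d/n$, without identifying constants.

We answer the question for spherical Gaussian mixtures with bounded means and a fixed true mixture, in the whole range $\ln n\ll d\ll n$. The factor two holds on each model containing the truth. The minimal penalty is $\Lambda/2$ times the AIC penalty, where
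$$\Lambda=\min_{z>0}\Big(1+\frac\kappa z\Big)\ln(1+z)>2,\qquad \kappa=\frac{r^2(e^{r^2}-1)}{e^{r^2}-1-r^2},$$
and $r^2$ is $R^2$ minus the smallest squared norm of a true mean. In particular it depends on the unknown density. To our knowledge, neither this constant nor the equivalence of the two excess risks in growing dimension was known for Gaussian mixtures. Unlike the results of [21], ours are asymptotic.

The analysis of [21] rests on localized bases and on consistency in sup-norm. Our models are not linear and their likelihood ratios are unbounded, so we proceed differently. We write a mixture as a shape of fixed dimension together with an orthonormal frame. For a given shape, the maximum of the likelihood over the frame is approximated by the maximum of a Gaussian process. The relevant shapes form approximately a cone, and this gives the factor two. The search for the best direction of a superfluous component is a spherical spin glass problem, and this gives $\Lambda$.

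Several ingredients are borrowed. The local description of mixtures follows [10, 12, 19], and the Gaussian approximation is a form of Lindeberg's method [6]. We use the known formula for the ground state energy of spherical spin glasses [9, 17], which has also been applied to tensor PCA [16]. Our Gaussian upper bound is a one-step, zero-temperature version of Guerra's bound [13], proved through exponential moments as in [23]. The existence of many nearly orthogonal ground states is known [24]; we include a short proof, based on Chatterjee's idea that chaos produces multiple valleys [7].

Section 2 introduces the models and describes their local structure. The results are stated in Section 3, and Section 4 gives two extensions. All proofs are in Section 5.

## 2 Framework and notations

### 2.1 Maximum likelihood estimation on mixture models

Let $\varphi_\theta$ be the density of $\mathcal N(\theta,I)$ and fix $R>0$. The model with $K$ components is
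$$M_K=\Big\{\sum_{j=1}^Kw_j\varphi_{\theta_j}\ ;\ w_j\ge0,\ \sum_jw_j=1,\ \theta_j\in\mathbb R^d,\ |\theta_j|\le R\Big\}.$$
It has $D_K=K(d+1)-1$ parameters. We observe independent variables $X_1,\dots,X_n$ with law $P$ and density $s_*$, and $P_n$ denotes their empirical measure. The following assumptions hold throughout.

**(A1)** $s_*=\sum_{l=1}^{K_*}\pi_l\varphi_{\mu_l}$, with positive weights and distinct means $\mu_l\in\mathbb R^p\times\{0\}$ such that $|\mu_l|<R$. The integers $p,K_*$, the weights and the means do not depend on $n$.

**(A2)** The dimension $d=d_n$ satisfies $(\ln n)/d\to0$ and $d/n\to0$.

The models are invariant under rotations. So (A1) only fixes the weights and the Gram matrix of the true means, and no procedure below uses the subspace that they span. We set
$$r_*=\big(R^2-\min_l|\mu_l|^2\big)^{1/2}.$$
We speak of the *centred case* when some $\mu_l$ is zero, that is when $r_*=R$. It includes $s_*=\varphi_0$.

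Let $\hat s_K$ maximize $P_n\ln s$ over $M_K$. With $\mathcal K$ the Kullback–Leibler divergence, set
$$p_1(K)=\mathcal K(s_*,\hat s_K),\qquad p_2(K)=P_n\ln(\hat s_K/s_*).$$
For $K\ge K_*$, these are the true and empirical excess risks on $M_K$.

"With high probability" means with probability tending to one. Unless otherwise stated, $C$ is a positive constant that depends only on $K$, $R$ and the quantities in (A1), and may change from line to line.

### 2.2 The slope constant

Let $\psi(t)=e^t-1-t$. For $r>0$, define
$$\kappa(r)=\frac{r^2\psi'(r^2)}{\psi(r^2)},\qquad \Lambda(r)=\inf_{z>0}\Big(1+\frac{\kappa(r)}z\Big)\ln(1+z).\tag{1}$$

**Lemma 1.** *We have $\kappa(r)>2$, and $t\psi'(t)\le\kappa(r)\psi(t)$ for $|t|\le r^2$. The infimum in (1) is attained, $\Lambda(r)>2$ and $\Lambda(r)\ge\ln(1+r^2)$. For $r<r'$,*
$$\Lambda(r)\le\Lambda(r')<(r'/r)^2\Lambda(r).$$
*In particular, $\Lambda$ is continuous.*

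For instance, $\Lambda(1)\approx2.34$, $\Lambda(2)\approx3.34$ and $\Lambda(3)\approx4.42$.

### 2.3 Shapes, frames and the tangent cone

Fix $K$ and let $m=p+K$. Points of $\mathbb R^m$ are written $x=(v,y)\in\mathbb R^p\times\mathbb R^K$. Let $Q$ be the law of the true mixture in $\mathbb R^m$, and let $\|\cdot\|$ be the norm of $L_2(Q)$. For $\theta\in\mathbb R^m$, let $g_\theta$ be the density of $\mathcal N(\theta,I)$ with respect to $Q$. If $\theta=(a,b)$, then
$$g_\theta(v,y)=g_a(v)\big(1+\langle b,y\rangle+f_b(y)\big),\qquad f_b(y)=e^{\langle b,y\rangle-|b|^2/2}-1-\langle b,y\rangle,\tag{2}$$
where $g_a=g_{(a,0)}$ depends only on $v$.

A *shape* is a probability measure $G=\sum_{j\le K}w_j\delta_{\theta_j}$ on the closed ball of radius $R$ in $\mathbb R^m$. We set
$$u_G=\int g_\theta\,dG(\theta)-1,\qquad \ell_G=\ln(1+u_G),\qquad \rho_G=\|u_G\|,\qquad \mathcal K_G=-Q\ell_G.$$

A *frame* is a $(d-p)\times K$ matrix $U$ with orthonormal columns. Frames are compared in Frobenius norm. Write $X=(V,Y)\in\mathbb R^p\times\mathbb R^{d-p}$ and, for a function $F$ on $\mathbb R^m$, let $F_U(X)=F(V,U^\top Y)$. Under $P$, the vector $(V,U^\top Y)$ has law $Q$.

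Any $K$ vectors of $\mathbb R^{d-p}$ lie in the range of a frame, as soon as $d\ge m$. Therefore the functions $\ln(s/s_*)$, $s\in M_K$, are exactly the functions $(\ell_G)_U$, and then $\mathcal K(s_*,s)=\mathcal K_G$.

We shall use the norm
$$N(F)=\sup_xe^{-(2R+1)|x|}\big(|F(x)|+|\nabla F(x)|\big),$$
which satisfies $\|F\|\le CN(F)$.

**Lemma 2.** *For every shape $G$, with $\rho=\rho_G$, we have $\rho\le C$ and $N(u_G)\le C\rho$. For all $x\in\mathbb R^m$,*
$$|\ell_G(x)|\le C(1+|x|),\qquad|\nabla\ell_G(x)|\le2R,$$
$$|\ell_G(x)|+|\nabla\ell_G(x)|\le C\rho e^{C|x|},\qquad|\ell_G(x)-u_G(x)|\le C\rho^2e^{C|x|}.$$
*Moreover $\mathcal K_G\ge\rho^2/C$ and $|\mathcal K_G-\rho^2/2|\le C\rho^3$. If $K<K_*$, then $\rho\ge1/C$.*

For $K\ge K_*$, let $k=K-K_*$ and let $\partial$ denote differentiation in $\theta$. Define the cone $\mathcal T$ as the set of functions
$$F=\sum_{l=1}^{K_*}\big(\alpha_lg_{\mu_l}+\langle\beta_l,\partial g_{\mu_l}\rangle\big)+\sum_{j=1}^kw_jg_{\theta_j},\tag{3}$$
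where $\alpha_l\in\mathbb R$, $\beta_l\in\mathbb R^m$, $w_j\ge0$, $|\theta_j|\le R$ and $\sum_l\alpha_l+\sum_jw_j=0$.

**Lemma 3.** *We have $N(F)\le C\|F\|$ on $\mathcal T$. For every $A>0$, as $\delta\to0$,*
$$\sup_{\rho_G\le A\delta}\ \inf_{F\in\mathcal T}N(u_G/\delta-F)\to0,\qquad\sup_{F\in\mathcal T,\ \|F\|\le A}\ \inf_GN(u_G/\delta-F)\to0.$$

## 3 Results

### 3.1 True and empirical excess risks

**Theorem 4.** *Assume (A1) and (A2), and fix $K\ge K_*$. There are deterministic numbers $L_d(K)$ such that*
$$\frac{2n}dp_1(K)=L_d(K)+o_{\mathbb P}(1),\qquad\frac{2n}dp_2(K)=L_d(K)+o_{\mathbb P}(1),\tag{4}$$
*and*
$$K_*+(K-K_*)\Lambda(r_*)-o(1)\le L_d(K)\le K_*+(K-K_*)\Lambda(R).\tag{5}$$
*For every $\eta>0$, there is a constant $C_\eta$, depending neither on $K$ nor on $d$, such that*
$$L_d(K)\le(\Lambda(r_*)+\eta)K+C_\eta.\tag{6}$$
*In particular $p_1(K)/p_2(K)\to1$ in probability. In the centred case,*
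$$p_i(K)=\big(K_*+(K-K_*)\Lambda(R)+o_{\mathbb P}(1)\big)\frac d{2n},\qquad i=1,2.\tag{7}$$

The Wilks phenomenon would give $L_d(K)\approx K$. By (7), this is correct for the $K_*$ necessary components, while each parameter of a superfluous component counts $\Lambda(R)$ times. Outside the centred case, (5) and (6) identify $\Lambda(r_*)$ as the exact slope for large $K$. There we do not determine the limit of $L_d(K)$ for each $K>K_*$.

The ideal penalty of [3] is
$$(P_n-P)\ln\hat s_K=p_1(K)+p_2(K)+(P_n-P)\ln s_*,$$
and its last term does not depend on $K$. Theorem 4 gives $p_1(K)+p_2(K)=(2+o_{\mathbb P}(1))\,p_2(K)$, which is the factor two of the slope heuristics.

### 3.2 Model selection

Fix a maximal number of components $\bar K\ge K_*$. For $c\ge0$, let
$$\hat K(c)\in\arg\min_{1\le K\le\bar K}\Big\{-P_n\ln\hat s_K+c\,\frac{D_K}{2n}\Big\}.$$
AIC corresponds to $c=2$, and the minimal penalty of [21] to $c=1$. The loss of the oracle is $p_1^{\rm or}=\min_{K\le\bar K}p_1(K)$.

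**Theorem 5.** *Assume (A1) and (A2), and fix $c\ge0$.*

*(i) Let $c<\Lambda(r_*)$. If $\bar K>K_*$, then $\hat K(c)>K_*$ with high probability. For every $\eta\in(0,1)$ and every sufficiently large $\bar K$, with high probability,*
$$\hat K(c)\ge(1-\eta)\bar K\qquad\text{and}\qquad p_1(\hat K(c))\ge(1-\eta)\frac{\bar K}{K_*}\,p_1^{\rm or}.$$
*In the centred case, $\hat K(c)=\bar K$ with high probability, for every $\bar K\ge K_*$.*

*(ii) Let $c>\Lambda(r_*)$. There is a constant $B$, independent of $\bar K$, such that with high probability*
$$\hat K(c)\le B\qquad\text{and}\qquad p_1(\hat K(c))\le B\,p_1^{\rm or}.$$
*If $c>\Lambda(R)$, then $\hat K(c)=K_*$ with high probability.*

The minimal penalty is thus $\Lambda(r_*)D_K/(2n)$. Since $\Lambda(r_*)>2$, part (i) applies to AIC, whatever the radius $R$ and the true mixture.

We now estimate the slope from the large models. For $\bar K\ge2$, let $J=\lfloor\bar K/2\rfloor$ and
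$$\hat c=2n\,\frac{P_n\ln\hat s_{\bar K}-P_n\ln\hat s_J}{D_{\bar K}-D_J}.$$

**Theorem 6.** *Assume (A1) and (A2). For every $\eta>0$ and every sufficiently large $\bar K$, we have $|\hat c-\Lambda(r_*)|\le\eta$ with high probability. If $\min_l|\mu_l|\le R/\sqrt2$ and $\bar K$ is sufficiently large, then with high probability*
$$\hat K(2\hat c)=K_*\qquad\text{and}\qquad p_1(\hat K(2\hat c))=p_1^{\rm or}.$$
*In the centred case, both assertions hold as soon as $\bar K\ge2K_*$.*

### 3.3 Comments

In Theorems 5 and 6, the required size of $\bar K$ may depend on the true mixture, but not on $n$.

Since the truth is fixed, every constant $c>\Lambda(R)$ selects the oracle. The factor two is singled out by unbiased risk estimation, through Theorem 4. We do not treat components whose weights vanish with $n$.

BIC, which corresponds to $c=\ln n$, is consistent in fixed dimension [18]. It does not cover the range (A2). Indeed, Lemma 2 and (9) below give $p_2(K)=O_{\mathbb P}(1)$ for each $K$, so BIC selects a single component with high probability when $d\ln n/n\to\infty$. Suppose then that $n/\ln n\ll d\ll n$, that $K_*\ge2$, and that the conditions of Theorem 6 hold. AIC overfits, BIC underfits, and the calibrated penalty selects the oracle.

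## 4 Two extensions

### 4.1 Unknown variance

**Proposition 7.** *Assume (A1) and (A2). Enlarge $M_K$ by giving the components a common covariance $\sigma^2I$, where $\sigma^2$ ranges over a fixed compact subinterval of $(0,\infty)$ containing $1$. Then Theorems 4, 5 and 6 remain true.*

Unknown covariance matrices of general form are not covered by our reduction to shapes, and that case remains open.

### 4.2 Unconstrained means

**Corollary 8.** *Assume (A1) and (A2), with unit covariance and $R=\infty$. For $K>K_*$, we have $2np_2(K)/d\to\infty$ in probability. If $K_*=1$ and $\bar K\ge2$, then for every fixed $c$, $\hat K(c)>1$ with high probability.*

So removing the bound on the means makes every constant multiple of AIC overfit a single Gaussian. This is a high-dimensional counterpart of Hartigan's phenomenon [15]. We do not know whether the factor two holds when $R=\infty$.

## 5 Proofs

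The classical results (T1)–(T4) used below are stated in Section 5.5.

### 5.1 Proofs of Section 2

**Proof of Lemma 1.** Since $\psi(t)=t^2\int_0^1(1-s)e^{st}ds$, we have $t\psi'(t)=(2+t\,\mathsf m(t))\psi(t)$. Here $\mathsf m(t)$ is the mean of the law on $[0,1]$ with density proportional to $(1-s)e^{st}$. The function $\mathsf m$ is positive and increasing. This proves the assertions on $\kappa$, and shows that $\kappa$ and $\Lambda$ are nondecreasing.

The function minimized in (1) equals $\kappa+(1-\kappa/2)z+O(z^2)$ near zero and tends to infinity with $z$. As $\kappa>2$, it attains its minimum. The inequality $\ln(1+z)>2z/(2+z)$ then gives $\Lambda>2$. Considering $z\ge\kappa$ and $z\le\kappa$ separately gives $\Lambda\ge\ln(1+\kappa)\ge\ln(1+r^2)$.

Finally, using for $r'$ the minimizer associated with $r$ gives $\Lambda(r')<\Lambda(r)\kappa(r')/\kappa(r)$. It remains to note that $\kappa(r)/r^2=(1-r^2/(e^{r^2}-1))^{-1}$ decreases. ∎

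**Proof of Lemma 2.** The derivatives of $g_\theta(x)$ of order at most three in $\theta$ and at most one in $x$ are bounded by $C(1+|x|)^3e^{2R|x|}$. Hence $\rho\le C$, and Taylor expansions in $\theta$ up to order two hold in the norm $N$.

Assign each atom of $G$ to a nearest true mean, and let $I_l$ index the atoms assigned to $\mu_l$. Set
$$A_l=\sum_{j\in I_l}w_j-\pi_l,\qquad B_l=\sum_{j\in I_l}w_j(\theta_j-\mu_l),\qquad\Sigma=\sum_l\sum_{j\in I_l}w_j|\theta_j-\mu_l|^2.$$
By Taylor's formula, $N(u_G)\le C\big(\sum_l(|A_l|+|B_l|)+\Sigma\big)$.

For every polynomial $q$, Hermite polynomials provide a polynomial $\tilde q$ such that
$$Q(\tilde qg_\theta)=q(\theta)\quad\text{for all }\theta.\tag{8}$$
Thus $|\int q\,dG-\sum_l\pi_lq(\mu_l)|\le\|\tilde q\|\rho$. The polynomial $\prod_l|\theta-\mu_l|^2$ is at least $\min_l|\theta-\mu_l|^2/C$, so $\Sigma\le C\rho$. Next take polynomials with prescribed values and gradients at the points $\mu_l$. Taylor's formula gives $|A_l|+|B_l|\le C\rho+C\Sigma\le C\rho$. This proves $N(u_G)\le C\rho$. If $K<K_*$, some $I_l$ is empty, and then $\pi_l=|A_l|\le C\rho$.

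The gradient of $\ell_G$ is a difference of two averages of points of the ball, and $|\ell_G(0)|\le R^2/2$. This gives the first two bounds on $\ell_G$, and hence $(1+u_G)^{\pm1}\le Ce^{C|x|}$. The other two bounds follow from Taylor's formula for the logarithm and from $\nabla\ell_G=\nabla u_G/(1+u_G)$. The expansion of $\mathcal K_G=Q(u_G-\ln(1+u_G))$ follows in the same way.

Finally, let $\omega=\max(1,1+u_G)$. Then $\mathcal K_G\ge Q(u_G^2/\omega^2)/2$, and the Cauchy–Schwarz inequality gives
$$\rho^4\le Q(u_G^2/\omega^2)\,Q(u_G^2\omega^2)\le C\mathcal K_G\,\rho^2.\qquad∎$$

**Proof of Lemma 3.** Let $F$ be as in (3). For small $\delta$, consider the shape with weights $\pi_l+\delta\alpha_l$ at $\mu_l+\delta\beta_l/\pi_l$ and weights $\delta w_j$ at $\theta_j$. It satisfies $N(u_G/\delta-F)\to0$. Lemma 2 then gives $N(F)\le C\|F\|$.

Conversely, take a sequence $\delta\to0$ and shapes with $\rho_G=O(\delta)$. We show that a subsequence of $u_G/\delta$ converges, in the norm $N$, to a point of the closure of $\mathcal T$.

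We may assume that all atoms converge. Let $J_l$ index those that converge to $\mu_l$. Since $\Sigma=O(\delta)$, the remaining atoms have weights $O(\delta)$. Consequently each $J_l$ is nonempty, and the quantities
$$A_l'=\sum_{J_l}w_j-\pi_l,\qquad B_l'=\sum_{J_l}w_j(\theta_j-\mu_l),\qquad C_l'=\sum_{J_l}w_j(\theta_j-\mu_l)(\theta_j-\mu_l)^\top$$
are $O(\delta)$. In the norm $N$,
$$\sum_{J_l}w_jg_{\theta_j}-\pi_lg_{\mu_l}=A_l'g_{\mu_l}+\langle B_l',\partial g_{\mu_l}\rangle+\tfrac12\langle C_l',\partial^2g_{\mu_l}\rangle+o(\delta).$$
Pass to a subsequence along which these coefficients and the remaining weights, divided by $\delta$, converge.

Centring the atoms of $J_l$ at their barycentre instead of $\mu_l$ changes $C_l'$ by $O(\delta^2)$. So the limit of $C_l'/\delta$ is a sum of at most $|J_l|-1$ matrices $bb^\top$. Each of them can be obtained in the limit with a single atom, because
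$$\tfrac12\langle bb^\top,\partial^2g_{\mu_l}\rangle=\lim_{t\to0}t^{-2}\big(g_{\mu_l+tb}-g_{\mu_l}-t\langle b,\partial g_{\mu_l}\rangle\big).$$
Together with the remaining atoms, this uses at most $K-K_*$ atoms, and the constraint on the total mass is preserved. The claim follows, and with it the first limit of the lemma.

Now let $(F_i)$ be a sequence in $\mathcal T$ with $\|F_i\|\le A$. By the first paragraph, there are $\delta_i\to0$ and shapes $G_i$ with $N(u_{G_i}/\delta_i-F_i)\to0$. So $(F_i)$ has a convergent subsequence, and $\{F\in\mathcal T;\ \|F\|\le A\}$ is totally bounded. The functions $F\mapsto\inf_GN(u_G/\delta-F)$ are 1-Lipschitz and tend to zero pointwise on this set. They therefore tend to zero uniformly. ∎

### 5.2 Proof of Theorem 4

From now on $\delta=\sqrt{d/n}$. Set
$$S_G(U)=n(P_n-P)(\ell_G)_U,$$
so that the log-likelihood ratio of the mixture $(G,U)$ is $S_G(U)-n\mathcal K_G$.

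Let $Z$ be the isonormal Gaussian process on $L_2(P)$. When $N(F)<\infty$, define
$$\gamma_d(F)=d^{-1/2}\,\mathbb E\sup_UZ(F_U).$$
This functional is nonnegative, subadditive and positively homogeneous. The mean value theorem and Hölder's inequality give $\|F_U-F_{U'}\|_{L_2(P)}\le CN(F)|U-U'|$. By (T2), $\gamma_d(F)\le CN(F)$. So $\gamma_d$ is Lipschitz for $N$, uniformly in $d$. We set
$$L_d(K)=\sup\{\gamma_d(F)^2\ ;\ F\in\mathcal T,\ \|F\|=1\},$$
which is bounded in $d$ by Lemma 3. The next two propositions are proved in Section 5.4.

**Proposition 9.** *Fix $K\ge1$. With high probability, simultaneously for all shapes,*
$$\sup_U|S_G(U)|\le C\big(\rho_G\sqrt{nd}+d\big).\tag{9}$$
*For every $A>0$,*
$$\sup_{\rho_G\le A\delta}\Big|\frac1d\sup_US_G(U)-\gamma_d(u_G/\delta)\Big|\to0\quad\text{in probability.}\tag{10}$$

**Proposition 10.** *The numbers $L_d(K)$ satisfy (5) and (6).*

**Proof of Theorem 4.** It remains to prove (4). Write $L=L_d(K)$, and let $\hat G$ be a shape of $\hat s_K$.

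Since $s_*\in M_K$, the log-likelihood ratio of $\hat s_K$ is nonnegative. By (9) and Lemma 2, $n\rho_{\hat G}^2\le C(\rho_{\hat G}\sqrt{nd}+d)$ with high probability. Hence $\rho_{\hat G}\le A\delta$ for a constant $A$, which we take larger than $1+\sup_d\sqrt{L_d(K)}$.

For $\rho_G\le A\delta$, Lemma 2 gives $2n\mathcal K_G/d=\|u_G/\delta\|^2+O(\delta)$. By (10),
$$\frac{2n}dp_2(K)=\sup_{\rho_G\le A\delta}\big\{2\gamma_d(u_G/\delta)-\|u_G/\delta\|^2\big\}+o_{\mathbb P}(1).$$
As $\mathcal T$ is a cone, the supremum of $2\gamma_d(F)-\|F\|^2$ over $\mathcal T$ equals $L$, and it is approached by functions of norm $\sqrt L$. By Lemma 3 and the Lipschitz property of $\gamma_d$, the right-hand side above is $L+o_{\mathbb P}(1)$.

Let $t=\rho_{\hat G}/\delta$. Lemma 3 also gives $\gamma_d(u_{\hat G}/\delta)\le t\sqrt L+o_{\mathbb P}(1)$. Applying (10) to $\hat G$, we get
$$L\le2t\sqrt L-t^2+o_{\mathbb P}(1),$$
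that is $(t-\sqrt L)^2=o_{\mathbb P}(1)$. Since $2np_1(K)/d=t^2+o_{\mathbb P}(1)$, this proves (4). ∎

The same proof applies to any element of $M_K$ whose log-likelihood is within $o_{\mathbb P}(d)$ of the maximum.

### 5.3 Proofs of Sections 3.2 and 4

**Proof of Theorem 5.** Write $T_K=2np_2(K)/d$ and $\Lambda_*=\Lambda(r_*)$. Then $\hat K=\hat K(c)$ maximizes $T_K-cK(1+1/d)$.

For $K<K_*$, Lemma 2 and (9) give $p_1(K)\ge1/C$ and $T_K\to-\infty$ in probability. Together with (4) and (5), this shows that with high probability $\hat K\ge K_*$, the oracle is $K_*$, and
$$p_1^{\rm or}=(K_*+o_{\mathbb P}(1))\frac d{2n}.$$

(i) We have $T_{K_*+1}-T_{K_*}\ge\Lambda_*-o_{\mathbb P}(1)$, which gives the first assertion. Comparing $\hat K$ with $\bar K$ and using (5) and (6), we obtain for every $\eta'>0$
$$(\Lambda_*+\eta'-c)\hat K+C_{\eta'}\ge(\Lambda_*-c)\bar K-K_*\Lambda_*-o_{\mathbb P}(1).$$
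Taking $\eta'$ small and then $\bar K$ large gives $\hat K\ge(1-\eta)\bar K$. Since $\Lambda_*>1$, (5) gives $p_1(K)\ge(K/K_*)p_1^{\rm or}$ for all $K_*\le K\le\bar K$, with high probability. The bound on the loss follows. In the centred case, (7) shows that $T_K-cK(1+1/d)$ is increasing on $\{K_*,\dots,\bar K\}$ with high probability.

(ii) Take $\eta'=(c-\Lambda_*)/2$. Comparing $\hat K$ with $K_*$ gives $\eta'\hat K\le C_{\eta'}+cK_*+o_{\mathbb P}(1)$. The upper bound in (5) then controls the loss. It also shows that, if $c>\Lambda(R)$, then $K_*$ is the unique maximizer with high probability. ∎

**Proof of Theorem 6.** We have
$$\hat c=\frac d{d+1}\cdot\frac{T_{\bar K}-T_J}{\bar K-J}.$$
For fixed $K\ge K_*$, Theorem 4 gives $|T_K-\Lambda_*K|\le\eta'K+C_{\eta'}+K_*\Lambda_*+o_{\mathbb P}(1)$. This proves the first assertion. In the centred case, (7) gives $\hat c\to\Lambda_*$ as soon as $J\ge K_*$.

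If $\min_l|\mu_l|\le R/\sqrt2$, then $R^2\le2r_*^2$, and Lemma 1 gives $\Lambda(R)<2\Lambda_*$. Choose $\Lambda(R)<c_1<2\Lambda_*<c_2$. With high probability, $2\hat c\in[c_1,c_2]$ and $K_*$ is the unique optimum for both $c_1$ and $c_2$. The criterion is affine in $c$, so $\hat K(2\hat c)=K_*$. ∎

**Proof of Proposition 7.** Let $\tau=\sigma^{-2}$ and $\chi_j(X)=\langle\theta_j,X\rangle-|\theta_j|^2/2$. Up to a constant, the log-density of a mixture is
$$h(\tau)=\frac d2\ln\tau-\frac\tau2|X|^2+\ln\sum_jw_je^{\tau\chi_j(X)}.$$
The second derivative of the last term lies between $0$ and $\sum_j\chi_j^2$. The matrix $P_nXX^\top$ has bounded operator norm with high probability. Hence $Ph''$ and $P_nh''$ lie in $[-Cd,-d/C]$, uniformly in the parameters.

Next, $h'(1)=(d-|X|^2)/2+\bar\chi$, where $\bar\chi$ is a weighted average of the $\chi_j$. It is a function of $x=(V,U^\top Y)$, bounded by $C(1+|x|)$. The score $h'(1)$ is centred under the mixture $(G,U)$. Integrating out the coordinates other than $x$ gives
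$$|Ph'(1)|=\big|Q\big[u_G\big((m-|x|^2)/2+\bar\chi\big)\big]\big|\le C\rho_G.$$

The variable $\bar\chi$ is sub-Gaussian. Its gradient in $x$ is at most $C(1+|x|)$, and its Lipschitz constant in the parameters of $G$ is at most $Ce^{C|x|}$. Take a union bound over an $n^{-2}$-net of frames and a net of shapes as in Step 3 of the proof of Proposition 9. There are $e^{O(d\ln n)}$ pairs. Since $|X|^2$ has variance $O(d)$, we get $|(P_n-P)h'(1)|\le C\sqrt{d\ln n/n}$, uniformly and with high probability.

So, for given weights and means, the best $\tau$ satisfies $|\tau-1|\le C(\rho_G+\sqrt{d\ln n/n})/d$. Replacing it by $1$ changes both $nP_nh$ and $nPh$ by at most
$$\Delta_G=C\big(n\rho_G^2/d+\ln n\big).$$
For $K<K_*$ this is $o(n)$, which does not affect the proof of Theorem 5. For $K\ge K_*$, adding $\Delta_{\hat G}$ to the first inequality in the proof of Theorem 4 still gives $\rho_{\hat G}\le A\delta$. Then $\Delta_{\hat G}=o(d)$, and the remark following that proof yields (4). Theorems 5 and 6 follow as before. ∎

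**Proof of Corollary 8.** The unconstrained model contains the model of radius $R$ for every $R$, and $\Lambda(r_*)\to\infty$ as $R\to\infty$. So (4) and (5) give the first assertion. If $K_*=1$, then $2np_2(1)$ has the $\chi^2_d$ distribution, which gives the second. ∎

### 5.4 Technical lemmas

#### 5.4.1 The empirical process

**Proof of Proposition 9.** In the first two steps the shape is fixed and omitted from the notation. No constant depends on it.

*Step 1: chaining.* Let $\varepsilon=|U-U'|>0$ and $\Delta=\ell_U-\ell_{U'}$. The square of $W=|(U-U')^\top Y|/\varepsilon$ is a convex combination of $\chi_1^2$ variables, so $\mathbb Ee^{W^2/4}\le\sqrt2$. By Lemma 2,
$$|\Delta|\le\varepsilon W\min\big\{2R,\ C\rho e^{C(|V|+|U^\top Y|+|U'^\top Y|)}\big\}.$$
Using the first bound in the exponent and the second in the square, Hölder's inequality gives $P(\Delta^2e^{|\Delta|/\varepsilon})\le C\rho^2\varepsilon^2$. Since $e^t\le1+t+t^2e^{|t|}/2$,
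$$\ln\mathbb Ee^{\lambda(S(U)-S(U'))}\le Cn\rho^2\varepsilon^2\lambda^2\qquad\text{for }|\lambda|\le1/\varepsilon.$$
Therefore $|S(U)-S(U')|\le C\varepsilon(\rho\sqrt{nt}+t)$ with probability at least $1-2e^{-t}$. In the same way, $|S(U)|\le C(\rho\sqrt{nt}+t)$ with probability at least $1-2e^{-t}$.

For $j\ge0$, let $\mathcal N_j$ be a $2^{-j}$-net of the frames with $\ln|\mathcal N_j|\le C(j+1)d$, and let $U^{(j)}$ be a point of $\mathcal N_j$ nearest to $U$. Apply the preceding bounds to the points of $\mathcal N_0$ and to all links $(U^{(j)},U^{(j+1)})$, with $t$ a large multiple of $(j+1)d$. With probability at least $1-Ce^{-d}$, we obtain (9) for this shape and, for all $j$,
$$\sup_U|S(U)-S(U^{(j)})|\le C(j+1)2^{-j}\big(\rho\sqrt{nd}+d\big).\tag{11}$$

*Step 2: Gaussian approximation.* Fix $A\ge1$ and $\varepsilon\in(0,1)$, and suppose that $\rho\le A\delta$. Note that
$$d\,\gamma_d(u/\delta)=\sqrt n\,\mathbb E\sup_UZ(u_U).$$
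By (T2) and (11), we can choose $j$, depending on $A$ and $\varepsilon$, with the following property. Restricting $U$ to $\mathcal N=\mathcal N_j$ changes this expectation by at most $\varepsilon d$, and changes $\sup_US(U)$ by at most $\varepsilon d$ on the event of Step 1.

For $\beta\ge1$, $|\lambda|\le1$ and $s\in\mathbb R^{\mathcal N}$, let
$$\Phi(s)=\Big(\sum_{U\in\mathcal N}e^{\beta s_U}\Big)^{\lambda/\beta}.$$
Denote by $\langle\cdot\rangle$ the average with weights proportional to $e^{\beta s_U}$. Let $\zeta$ be either of the centred vectors $(\ell_U(X)-P\ell_U)_U$ and $(Z(u_U))_U$, and put
$$h(t)=\Phi(s+t\zeta)/\Phi(s)=\langle e^{\beta t\zeta}\rangle^{\lambda/\beta}.$$
Then
$$h'(0)=\lambda\langle\zeta\rangle,\qquad h''(0)=(\lambda^2-\lambda\beta)\langle\zeta\rangle^2+\lambda\beta\langle\zeta^2\rangle.$$
For $t\in[0,1]$, a third differentiation and Jensen's inequality give
$$|h'''(t)|\le C\beta^2\langle|\zeta|^3e^{\beta t\zeta}\rangle\langle e^{\beta t\zeta}\rangle^{\lambda/\beta-1}\le C\beta^2\langle|\zeta|^3e^{\beta|\zeta|}\rangle\langle e^{2\beta|\zeta|}\rangle.$$

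By Lemma 2, both choices of $\zeta$ satisfy $\mathbb E|\zeta_U|^6e^{2\beta|\zeta_U|}\le C_\beta\rho^6$ and $\mathbb Ee^{4\beta|\zeta_U|}\le C_\beta$. So $\mathbb E|h'''(t)|\le C_\beta\rho^3$. Again by Lemma 2, the entries of their covariance matrices are $O(\rho^2)$ and differ by $O(\rho^3)$. For large $n$, the two values of $\mathbb E\Phi(s+\zeta)$ therefore have ratio $1+O(C_\beta\rho^3)$, uniformly in $s$.

Replace the $n$ summands of $S$, one at a time, by independent Gaussian vectors. This gives
$$\big|\ln\mathbb E\Phi(S)-\ln\mathbb E\Phi\big((\sqrt nZ(u_U))_U\big)\big|\le C_\beta n\rho^3\le C_\beta A^3\delta d.$$
Moreover $|\ln\Phi(s)-\lambda\max_Us_U|\le\beta^{-1}\ln|\mathcal N|$. With $b=\sqrt n\,\mathbb E\max_{\mathcal N}Z(u_U)$, Gaussian concentration yields
$$\ln\mathbb Ee^{\lambda(\max_{\mathcal N}S-b)}\le\frac{\lambda^2A^2d}2+\frac{2\ln|\mathcal N|}\beta+C_\beta A^3\delta d.$$
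Take $\lambda=\pm\varepsilon/A^2$, and fix $\beta$ so large that the second term is at most $\varepsilon^2d/(8A^2)$. Since $\delta\to0$, Markov's inequality shows that for large $n$
$$\mathbb P\Big(\big|\sup_US(U)-d\,\gamma_d(u/\delta)\big|>3\varepsilon d\Big)\le2e^{-\varepsilon^2d/(4A^2)}+Ce^{-d}.$$

*Step 3: uniformity in the shape.* By (A2), $\max_i|X_i|\le2\sqrt d$ with high probability. If the weights and atoms of two shapes differ by at most $t$, then
$$N(u_G-u_{G'})\le Ct,\qquad|\ell_G(x)-\ell_{G'}(x)|\le Cte^{C|x|}.$$
Take a net of shapes with mesh $t=n^{-2}e^{-C'\sqrt d}$, where $C'$ is large. Moving a shape to the net changes $S_G(U)$, $\rho_G\sqrt{nd}$, $\rho_G/\delta$ and $\gamma_d(u_G/\delta)$ by $o(1)$, uniformly.

Shapes have a fixed number of parameters, so the net has $e^{O(\sqrt d+\ln n)}=e^{o(d)}$ elements. A union bound in Steps 1 and 2, with $A+1$ in place of $A$, completes the proof. ∎

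#### 5.4.2 The Gaussian process

Let $E$ be a linear space of functions of $v$, and let $F$ be a linear form in $y$ with coefficients in $E$. All the functions $F_U$ then lie in one subspace of dimension at most $d\dim E$. Hence
$$\gamma_d(F)\le\sqrt{\dim E}\,\|F\|.\tag{12}$$
The next lemma gives the corresponding bound for superfluous components.

**Lemma 11.** *Let*
$$F(v,y)=\sum_{j=1}^kw_j\big(g_{a_j}(v)f_{b_j}(y)+h_j(v)\langle b_j,y\rangle\big),$$
*where $w_j\ge0$, $|b_j|\le r$ and $h_j\in L_2(Q)$. For all $\lambda,z>0$,*
$$\ln\mathbb Ee^{\lambda\sup_UZ(F_U)}\le\frac{kd}2\ln(1+z)+\frac{\lambda^2}2\Big(1+\frac{\kappa(r)}z\Big)\|F\|^2.\tag{13}$$
*Consequently $\gamma_d(F)\le\sqrt{k\Lambda(r)}\,\|F\|$.*

**Proof.** The covariance of $Z(F_U)$ and $Z(F_{U'})$ is $\sum_{i,j}\xi_{ij}(\langle Ub_i,U'b_j\rangle)$, where
$$\xi_{ij}(t)=w_iw_j\big(Q(g_{a_i}g_{a_j})\,\psi(t)+Q(h_ih_j)\,t\big).$$
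Each $\xi_{ij}$ is convex, because the weights and the functions $g_a$ are nonnegative. Set
$$t_{ij}=\langle b_i,b_j\rangle,\qquad A_{ij}=\xi_{ij}'(t_{ij}),\qquad\Theta=\sum_{i,j}A_{ij}t_{ij}.$$
The matrix $A$ is positive semidefinite by Schur's product theorem.

Convexity and $\xi_{ij}(0)=0$ give $\Theta\ge\|F\|^2$. Also $\Theta\le\kappa(r)\|F\|^2$. Indeed, Lemma 1 applies to each term involving $\psi$, while the linear terms make the same nonnegative contribution to $\Theta$ and to $\|F\|^2$.

Let $\mathbf b$ be the matrix with columns $b_j$. Let $W$ be a standard Gaussian $(d-p)\times k$ matrix, and let $\zeta$ be a standard Gaussian variable independent of $Z$. Compare the processes
$$Z(F_U)+\sqrt{\Theta-\|F\|^2}\,\zeta\qquad\text{and}\qquad\langle W,U\mathbf bA^{1/2}\rangle.$$
Both have variance $\Theta$. The second has covariance $\sum A_{ij}\langle Ub_i,U'b_j\rangle$. Summing the inequalities $\xi_{ij}(t)\ge\xi_{ij}(t_{ij})+A_{ij}(t-t_{ij})$ shows that the first has the larger covariance. The second is bounded by $\sqrt\Theta\,|W|$, so (T1) gives
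$$\ln\mathbb Ee^{\lambda\sup_UZ(F_U)}+\frac{\lambda^2}2(\Theta-\|F\|^2)\le\ln\mathbb Ee^{\lambda\sqrt\Theta|W|}.$$
Now
$$\lambda\sqrt\Theta\,|W|\le\frac{z|W|^2}{2(1+z)}+\frac{\lambda^2\Theta(1+z)}{2z},\qquad\mathbb E\exp\frac{z|W|^2}{2(1+z)}\le(1+z)^{kd/2}.$$
Together with $\Theta\le\kappa(r)\|F\|^2$, this proves (13). Jensen's inequality and optimization over $\lambda$ and $z$ give the bound on $\gamma_d$. ∎

We now show that this bound is attained. Let $H$ be a centred Gaussian process on the unit sphere of $\mathbb R^{d-p}$ with covariance $\xi(\langle\sigma,\sigma'\rangle)$, where
$$\xi(q)=\psi(r^2q)/\psi(r^2).$$

**Lemma 12.** *We have $\mathbb E\max H=(1+o(1))\sqrt{d\Lambda(r)}$. Moreover, fix $k\ge1$ and $\varepsilon>0$. With high probability there are unit vectors $\sigma_1,\dots,\sigma_k$, depending only on $H$ and on auxiliary independent randomness, such that*
$$H(\sigma_j)\ge(1-\varepsilon)\sqrt{d\Lambda(r)},\qquad|\langle\sigma_i,\sigma_j\rangle|\le\varepsilon\quad(i\ne j).$$

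**Proof.** We first compute the infimum of the functional $\mathcal J$ of (T4). Write $\kappa=\kappa(r)=\xi'(1)$. For $\omega(q)=b(1+z(1-q))$ with $b,z>0$,
$$2\mathcal J(\omega)=b(\kappa+z)+\frac{\ln(1+z)}{bz}.$$
By Lemma 1, the minimum of $\mathcal J$ over this family is $\sqrt{\Lambda(r)}$ and is attained at some $\omega_0$. Stationarity shows that $\vartheta=\xi''-\omega_0^{-2}$ is orthogonal to affine functions on $[0,1]$.

The sign of $\vartheta$ is that of $\omega_0-(\xi'')^{-1/2}$. This function is strictly concave, because $\xi''$ is proportional to $e^{r^2q}$. Orthogonality forces at least two changes of sign. So $\vartheta$ is positive between two points of $(0,1)$ and negative outside.

Let $\omega$ be concave. Subtracting the affine function that agrees with it at these two points shows that $\int\vartheta\omega\ge0$. By convexity of $\mathcal J$, every admissible $\omega$ satisfies
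$$\mathcal J(\omega)\ge\mathcal J(\omega_0)+\tfrac12\int\vartheta(\omega-\omega_0)\ge\mathcal J(\omega_0).$$
The first assertion follows from (T4).

Let $M=\max H$. The process $H$ is a case of Lemma 11 with one term, $h_1=0$ and $\|F\|=1$. Take $z$ optimal in (1) and $\lambda^2=d\ln(1+z)/(1+\kappa/z)$. Then (13) and the first assertion give
$$\ln\mathbb Ee^{\lambda M}\le\lambda\sqrt{d\Lambda(r)}=\lambda\,\mathbb EM+o(d).\tag{14}$$

Write $H(\sigma)=Z(e_\sigma)$, where $\langle e_\sigma,e_{\sigma'}\rangle=\xi(\langle\sigma,\sigma'\rangle)$. Let $H_j(\sigma)=Z_j(e_\sigma)$ be independent copies of $H$. Fix $s\in(0,1)$, and let $\sigma_j$ be a measurable maximizer of $\sqrt{1-s}\,H+\sqrt s\,H_j$. The maximum $M_j$ of this process has the law of $M$. Put $\bar e=\mathbb E[e_{\sigma_1}\mid H]$.

Conditionally on $H$, apply (T3) to $Z_1$ with the shift $\lambda\sqrt s\,\bar e$. This shift changes $M_1$ into a quantity at least equal to $M_1+\lambda s\langle\bar e,e_{\sigma_1}\rangle$. Hence
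$$\ln\mathbb E[e^{\lambda M_1}\mid H]\ge\lambda\,\mathbb E[M_1\mid H]+\tfrac12\lambda^2s\|\bar e\|^2.$$
Take expectations and use Jensen's inequality. Since $\lambda^2$ is a positive multiple of $d$, (14) gives $\mathbb E\|\bar e\|^2\to0$.

By conditional independence, $\mathbb E\,\xi(\langle\sigma_i,\sigma_j\rangle)=\mathbb E\|\bar e\|^2$ for $i\neq j$. On $[-1,1]$, $\xi(q)$ is at least a positive multiple of $q^2$. So the scalar products tend to zero in probability. Finally, Gaussian concentration gives
$$\sqrt{1-s}\,H(\sigma_j)\ge M_j-\sqrt s\max H_j=(1-\sqrt s)\,\mathbb EM+O_{\mathbb P}(1).$$
It suffices to take $s$ small. ∎

**Proof of Proposition 10.** Write $\theta_j=(a_j,b_j)$ in (3). By (2), every $F\in\mathcal T$ has an orthogonal decomposition $F=F_0+F_1+F_2$. Here $F_0$ depends only on $v$, so that $\gamma_d(F_0)=0$, and
$$F_1=\sum_lg_{\mu_l}(v)\langle\beta_l',y\rangle+\sum_jw_jg_{a_j}(v)\langle b_j,y\rangle,\qquad F_2=\sum_jw_jg_{a_j}(v)f_{b_j}(y),$$
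where $\beta_l'$ consists of the last $K$ coordinates of $\beta_l$.

*Upper bound in (5).* Let $E$ be the span of the functions $g_{\mu_l}$, which has dimension $K_*$. Let $F_1'$ be obtained by projecting the coefficients of $F_1$ on $E$. Then $F''=F_1-F_1'+F_2$ is orthogonal to $F_0$ and $F_1'$. It has the form required in Lemma 11, with $r=R$ and with $h_j$ the component of $g_{a_j}$ orthogonal to $E$. By (12) and the Cauchy–Schwarz inequality,
$$\gamma_d(F)\le\sqrt{K_*}\,\|F_1'\|+\sqrt{k\Lambda(R)}\,\|F''\|\le\sqrt{K_*+k\Lambda(R)}\,\|F\|.$$

*Lower bound in (5).* Suppose that $\mu_1$ has the smallest norm. Let $\phi_1,\dots,\phi_{K_*}$ be an orthonormal basis of $E$. Let $b_j$ be $r_*$ times the $(K_*+j)$-th basis vector of $\mathbb R^K$. Since $|(\mu_1,b_j)|=R$, the function
$$F=\sum_{l=1}^{K_*}\phi_l(v)y_l+\sqrt{\Lambda(r_*)}\sum_{j=1}^k\frac{g_{\mu_1}(v)f_{b_j}(y)}{\|g_{\mu_1}\|\sqrt{\psi(r_*^2)}}$$
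belongs to $\mathcal T$. It satisfies $\|F\|^2=K_*+k\Lambda(r_*)$. If $U_1,\dots,U_K$ are the columns of $U$, then
$$Z(F_U)=\sum_l\langle W_l,U_l\rangle+\sqrt{\Lambda(r_*)}\sum_jH(U_{K_*+j}).$$
Here the $W_l$ are standard Gaussian vectors, $H$ is the process of Lemma 12 with $r=r_*$, and all are independent.

With high probability, the $K$ unit vectors $W_l/|W_l|$ and $\sigma_j$ have scalar products at most $\varepsilon$ in absolute value. For small $\varepsilon$, orthonormalization moves each of them by at most $C\varepsilon$. By (T2), this changes the sum above by at most $C\varepsilon\sqrt{d\ln(1/\varepsilon)}$, with high probability. As $\varepsilon$ is arbitrary,
$$\sup_UZ(F_U)\ge(\|F\|^2-o_{\mathbb P}(1))\sqrt d.$$
Gaussian concentration gives $\gamma_d(F)\ge\|F\|^2-o(1)$. Hence $L_d(K)\ge\|F\|^2-o(1)$.

*Proof of (6).* In this paragraph, constants do not depend on $K$. If $r_*=R$, then (6) follows from (5). Otherwise choose $r\in(r_*,R]$ with $\Lambda(r)\le\Lambda(r_*)+\eta$.

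The polynomial $q(a)=\prod_l|a-\mu_l|^2$ on $\mathbb R^p$ vanishes, together with its gradient, at each $\mu_l$. Applying (8) in $\mathbb R^p$ to $F_0$ gives
$$\sum_jw_j\min_l|a_j-\mu_l|^2\le C\sum_jw_jq(a_j)=C\,Q(\tilde qF_0)\le C\|F_0\|.\tag{15}$$

Let $E'$ be spanned by the functions $g_{\mu_l}$ and their first derivatives in $a$. Its dimension is at most $K_*(p+1)$, and $g_a$ is within $C\min_l|a-\mu_l|^2$ of $E'$. Project the coefficients of $F_1$ on $E'$, and apply (12) to the projection and to each remainder. With (15), this gives
$$\gamma_d(F_1)\le C\|F_1\|+C\|F_0\|.$$

Split $F_2=F_2'+F_2''$ according to whether $|b_j|\le r$ or $|b_j|>r$. The terms of $F_2$ have nonnegative scalar products, since $\psi\ge0$. So $\|F_2'\|\le\|F_2\|$, and Lemma 11 gives
$$\gamma_d(F_2')\le\sqrt{k\Lambda(r)}\,\|F_2\|.$$

If $|b_j|>r$, then $|a_j|^2\le R^2-r^2<\min_l|\mu_l|^2$. Such an $a_j$ stays at a fixed positive distance from the true means. By (15), the total weight of these atoms is at most $C_r\|F_0\|$. Applying Lemma 11 to each of them separately gives $\gamma_d(F_2'')\le C_r\|F_0\|$. Altogether,
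$$\gamma_d(F)\le C_r\|F_0\|+C\|F_1\|+\sqrt{k\Lambda(r)}\,\|F_2\|,$$
and (6) follows from the Cauchy–Schwarz inequality. ∎

### 5.5 Probabilistic tools

The Gaussian processes in (T1) and (T2) are centred, continuous and indexed by a compact set. Results (T1)–(T3) are classical; see for instance [14].

**(T1) Slepian's inequality.** If two Gaussian processes have the same variances and the first has everywhere the larger covariance, then its supremum is stochastically smaller.

**(T2) Concentration and Dudley's bound.** If a Gaussian process has variances at most $\sigma^2$ and supremum $M$, then $\ln\mathbb Ee^{\lambda(M-\mathbb EM)}\le\lambda^2\sigma^2/2$ for every real $\lambda$.

Suppose that the process is indexed by the frames or by the unit sphere, and that its increments have standard deviation at most $a$ times the distance. These sets have $\varepsilon$-nets of cardinality at most $(C/\varepsilon)^{Kd}$. Hence $\mathbb EM\le Ca\sqrt d$, and the expected modulus of continuity at scale $\varepsilon\le1$ is at most $Ca\varepsilon\sqrt{d\ln(e/\varepsilon)}$.

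**(T3) Shift inequality.** Let $Z$ be an isonormal process, $h$ a vector of the underlying Hilbert space, and $\Psi$ a functional such that $\Psi(Z+\langle h,\cdot\rangle)$ is integrable. The Cameron–Martin formula and Jensen's inequality give
$$\ln\mathbb Ee^{\Psi(Z)}\ge\mathbb E\,\Psi(Z+\langle h,\cdot\rangle)-\|h\|^2/2.$$

**(T4) Ground state of spherical spin glasses** [9, 17]. Let $\xi(q)=\sum_{j\ge2}c_jq^j$ be a nonzero entire function with $c_j\ge0$. Let $H$ be a centred Gaussian process on the unit sphere of $\mathbb R^\nu$ with covariance $\xi(\langle\sigma,\sigma'\rangle)$. Then
$$\lim_{\nu\to\infty}\frac{\mathbb E\max H}{\sqrt\nu}=\inf_\omega\mathcal J(\omega),\qquad\mathcal J(\omega)=\frac12\int_0^1\Big(\xi''(q)\omega(q)+\frac1{\omega(q)}\Big)dq.$$
The infimum is over positive, continuous, concave and nonincreasing functions $\omega$ on $[0,1]$. This is the zero-temperature form of the Crisanti–Sommers formula, which was proved in [25, 8].
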